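# The cost of evidence for hypothetical answers over data streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hypothetical answer to a continuous query says that a fact will hold if certain inputs arrive, and its evidence says which past inputs it relies on. Cruz-Filipe, Gaspar and Nunes compute such answers after a pre-processing step that can diverge on rules that are recursive through time. We ask what any algorithm can achieve for such rules.

We construct a fixed negation-free Temporal Datalog query that only propagates information forward in time, and whose predicates have at most one object argument. For this query, deciding whether a given set of facts is evidence for some hypothetical answer is EXPSPACE-complete over finite object domains, and undecidable over an infinite one. With $n$ objects, the nearest such answer can lie $2^{2^n}$ time points ahead. Over finite domains, we prove matching upper bounds for all connected negation-free queries. In contrast, for each fixed query of the same shape as ours, polynomial time suffices to decide whether some answer has any evidence at all.

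## 1 Introduction

A system that monitors a data stream is more useful if it can announce what may happen next, and why. Cruz-Filipe, Gaspar and Nunes [6] formalize this for Temporal Datalog. A *hypothetical answer* comes with a minimal set $H$ of future facts that would make it true. Its *evidence* is a minimal set $E$ of past facts that is needed together with $H$.

Their algorithm first unfolds the query into finitely many schemata, which it then matches against the stream. The unfolding can diverge on a rule as simple as $\mathsf S(X,T)\to\mathsf S(X,T+1)$. This looks like a limitation of the method: one could describe infinitely many hypotheses by an automaton, and a history has only finitely many subsets that could be evidence. Moreover, rules of this kind are *forward-propagating*, so their ordinary answers are computable in polynomial time [12].

We show that the limitation is inherent in the notion of evidence.

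**Contribution.** We study two questions about a history: whether some hypothetical answer has evidence (Support), and whether a given set is evidence for some hypothetical answer (Evidence). The *horizon* measures how far into the future one must look for such an answer. For fixed negation-free forward-propagating queries whose predicates have at most one object argument, we obtain the following.

| Object domain | Support (every query) | Evidence (worst query) |
|---|---|---|
| finite, $n$ objects | polynomial time, constant horizon | EXPSPACE-complete, horizon $2^{2^{\Theta(n)}}$ |
| infinite | polynomial time, constant horizon | undecidable, no computable horizon |

The upper bounds for Evidence over finite domains hold for all connected negation-free queries. With $k$ object arguments the worst horizon is $2^{2^{\Theta(n^k)}}$, and with the query as part of the input the problem is 2EXPSPACE-complete.

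We also show that, for our query, nondeterministic automata describing the hypothetical answers can need doubly exponentially many states. Finally, with unsafe stratified negation, EXPSPACE-hardness holds for a query on which the pre-processing of [6] terminates.

The lower bounds rest on one observation. Minimality quantifies over all ways of deleting one fact, and a positive program can be made to treat the deleted fact as the beginning of time.

**Structure.** Section 2 recalls the framework. Section 3 turns minimality into a quantifier over suffixes of the stream, and Section 4 derives the lower bounds. Section 5 gives the upper bounds, and Section 6 deals with negation. Section 7 discusses related work, and Section 8 concludes.

## 2 Background

### 2.1 Continuous queries in Temporal Datalog

**Syntax.** An atom has some object arguments, followed by one time term. A time term is a natural number or an expression $T+j$, with $T$ a temporal variable and $j$ an integer. The *arity* of a predicate counts its object arguments only. Predicates are extensional (EDB) or intensional (IDB).

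A program is a finite set of rules, which are safe and negation-free except in Section 6. A query is a pair $Q=\langle P,\Pi\rangle$ of an IDB atom and a program. Its arity is the largest arity of its predicates, and it is *unary* if this is at most $1$.

A query is *connected* if each rule has at most one temporal variable, which occurs in the head if it occurs in the body. It is *forward-propagating* [12] if, in addition, its rules have non-empty bodies and no time constants, and no body atom has a larger offset than the head.

**Semantics.** Time points are natural numbers. Objects come from a *domain* $O$, finite or countably infinite, which contains the objects in the query. All facts, including hypotheses, are over $O$.

A *history* $D_\tau$ is a finite set of EDB facts with timestamps at most $\tau$. We write $F|_i$ for the *slice* of a set $F$ at time $i$. We write $F\models\alpha$ if the fact $\alpha$ is in the least model of $\Pi\cup F$.

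For a forward-propagating query, the least model up to time $i$ depends only on the input up to time $i$. For a fixed such query, this part of the model is computable in time polynomial in $i$ and the size of the input.

### 2.2 Hypothetical answers and evidence

**Definition 1** ([6, §3]). Let $\theta$ be a substitution that grounds $P$, and let $H$ be a finite set of EDB facts with timestamps greater than $\tau$. The pair $\langle\theta,H\rangle$ is a *hypothetical answer* over $D_\tau$ if $H$ is inclusion-minimal with $D_\tau\cup H\models P\theta$. If, moreover, $E\subseteq D_\tau$ is inclusion-minimal with $E\cup H\models P\theta$ and is non-empty, then $E$ is *evidence* for it, and $\langle\theta,H,E\rangle$ is a *supported answer*.

By monotonicity, a triple with $\emptyset\neq E\subseteq D_\tau$ is a supported answer exactly when:

- **(S1)** $E\cup H\models P\theta$;
- **(S2)** $(E\setminus\{e\})\cup H\not\models P\theta$ for every $e\in E$;
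- **(S3)** $D_\tau\cup(H\setminus\{h\})\not\models P\theta$ for every $h\in H$.

Condition (S3) involves the whole history, so facts outside $E$ can disqualify $E$.

**Example 1.** The following unary forward-propagating program monitors pumps.

$$
\begin{aligned}
\mathsf{Hot}(X,T)&\to\mathsf{Worn}(X,T) & \mathsf{Worn}(X,T)&\to\mathsf{Worn}(X,T+1)\\
\mathsf{Crack}(X,T)&\to\mathsf{Weak}(X,T) & \mathsf{Weak}(X,T)&\to\mathsf{Weak}(X,T+1)
\end{aligned}
$$

$$
\begin{aligned}
\mathsf{Worn}(X,T)\wedge\mathsf{Load}(X,T)\wedge\mathsf{Shake}(X,T)&\to\mathsf{Fail}(X,T)\\
\mathsf{Weak}(X,T)\wedge\mathsf{Load}(X,T)&\to\mathsf{Fail}(X,T)
\end{aligned}
$$

Let $D_0=E=\{\mathsf{Hot}(\mathsf p,0)\}$. Then $E$ is evidence for $\mathsf{Fail}(\mathsf p,5)$, with hypotheses $\mathsf{Load}(\mathsf p,5)$ and $\mathsf{Shake}(\mathsf p,5)$. If $D_0$ also contains $\mathsf{Crack}(\mathsf p,0)$, the second hypothesis becomes redundant, and $E$ is no longer evidence for any answer. ◁

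**Definition 2.** Support asks whether $D_\tau$ has a supported answer. Evidence asks, given also $E\subseteq D_\tau$, whether some supported answer has evidence $E$. If so, we call $E$ an *evidence set*.

The *horizon* of an answer is the least $d\ge0$ such that all timestamps in $H\cup\{P\theta\}$ are at most $\tau+d$. The horizon of an evidence set is the least horizon of an answer that it supports.

The query is fixed unless we say otherwise. The input gives $\tau$ in unary and, when $O$ is finite, lists $O$.

## 3 Minimality as a quantifier over suffixes

We first introduce a notation for forward-propagating programs. We then show how (S2) and (S3) can demand that a property fail on every suffix of a stream.

### 3.1 Formulas over data words

Fix $k\geq1$ and a finite alphabet $\Sigma$. A *data word* is a non-empty sequence $u=(a_1,d_1)\cdots(a_N,d_N)$ of *letters* $a_i\in\Sigma$ and *values* $d_i\in O^k$. We write $u[p..]$ for its suffix starting at position $p$.

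**Definition 3.** *Closed* formulas $\varphi$ and *open* formulas $\psi$ are given by

$$
\begin{aligned}
\varphi&::=\langle L\rangle\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\mathbf Y\varphi\mid\varphi\,\mathbf S\,\varphi\mid{\downarrow}\psi\\
\psi&::=\mathsf{same}\mid\varphi\wedge\psi\mid\mathbf Y\psi\mid\varphi\,\mathbf S\,\psi
\end{aligned}
$$

where $L\subseteq\Sigma^+$ is regular. Formulas are evaluated at a position $i$, and open formulas also depend on a stored value $x$. With $\chi$ ranging over both kinds:

- $\langle L\rangle$ holds if $a_1\cdots a_i\in L$;
- $\mathsf{same}$ holds if $d_i=x$;
- ${\downarrow}\psi$ holds if $\psi$ holds at $i$ with $x=d_i$;
- $\mathbf Y\chi$ holds if $i>1$ and $\chi$ holds at $i-1$;
- $\varphi\,\mathbf S\,\chi$ holds if $\chi$ holds at some $j\le i$ and $\varphi$ holds throughout $(j,i]$.

We write $u\models\varphi$ if $\varphi$ holds at the last position of $u$.

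Position $i$ is represented in a stream by the facts $\mathsf{Let}_{a_i}(i)$ and $\mathsf{Val}(d_i,i)$. We compile formulas into rules relative to two predicates of arity $0$. The predicate $\mathsf{Init}$ marks the first position, and $\mathsf{Go}$ allows information to enter a time point from the previous one.

Each subformula $\chi$ gets a predicate $[\chi]$. For $\langle L\rangle$, we take a deterministic automaton for $L$, with initial state $q_0$ and transition function $\delta$, and use a fresh predicate $\mathsf R_q$ for each state $q$. Below, $X$ is a tuple of $k$ variables, and it is omitted from the predicates of closed formulas.

$$
\begin{aligned}
\mathsf{Init}(T)\wedge\mathsf{Let}_a(T)&\to\mathsf R_{\delta(q_0,a)}(T)\\
\mathsf R_q(T)\wedge\mathsf{Go}(T+1)\wedge\mathsf{Let}_a(T+1)&\to\mathsf R_{\delta(q,a)}(T+1)\\
\mathsf R_q(T)&\to[\langle L\rangle](T)\qquad(q\text{ final})\\
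\mathsf{Val}(X,T)&\to[\mathsf{same}](X,T)\\
[\psi](X,T)\wedge\mathsf{Val}(X,T)&\to[{\downarrow}\psi](T)\\
[\varphi](T)\wedge[\chi](X,T)&\to[\varphi\wedge\chi](X,T)\\
[\varphi_j](T)&\to[\varphi_1\vee\varphi_2](T)\qquad(j=1,2)\\
[\chi](X,T)\wedge\mathsf{Go}(T+1)&\to[\mathbf Y\chi](X,T+1)\\
[\chi](X,T)&\to[\varphi\,\mathbf S\,\chi](X,T)\\
[\varphi\,\mathbf S\,\chi](X,T)\wedge\mathsf{Go}(T+1)\wedge[\varphi](T+1)&\to[\varphi\,\mathbf S\,\chi](X,T+1)
\end{aligned}
$$

These rules are safe and forward-propagating.

**Lemma 1.** Let $u$ have length $N$, and let $1\le p\le N$. Suppose that:

1. the $\mathsf{Let}$ and $\mathsf{Val}$ facts at times $p,\dots,N$ are exactly those of $u$;
2. $\mathsf{Init}$ holds at $p$ and nowhere in $(p,N]$, and $\mathsf{Go}$ holds throughout $(p,N]$;
3. either $\mathsf{Go}(p)$ fails, or there are no $\mathsf{Let}$ or $\mathsf{Val}$ facts before time $p$.

Then $[\varphi](N)$ is derived iff $u[p..]\models\varphi$.

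*Proof.* By assumption 3, no rule carries a compiled fact from time $p-1$ to time $p$. Hence, for $p\le i\le N$, the fact $\mathsf R_q(i)$ is derived exactly when $q$ is the state reached on $a_p\cdots a_i$. The other rules transcribe Definition 3, using that $\varphi\,\mathbf S\,\chi$ is equivalent to $\chi\vee(\varphi\wedge\mathbf Y(\varphi\,\mathbf S\,\chi))$. Induction on the formula, and then on $i$, shows that each $[\chi]$ holds at time $i$ exactly when $\chi$ holds at the corresponding position of $u[p..]$. ∎

### 3.2 The query

Let $A$ and $B$ be closed formulas. We define a query $Q_{A,B}=\langle\mathsf{Goal}(T),\Pi_{A,B}\rangle$. Its EDB predicates are $\mathsf{Let}_a$ and $\mathsf{Val}$, together with $\mathsf{Start}$, $\mathsf{Now}$, $\mathsf{Link}$ and $\mathsf{Switch}$ of arity $0$. The program contains the following rules, for all $a\in\Sigma$.

$$
\begin{aligned}
\mathsf{Start}(T)&\to\mathsf{Word}(T) & \mathsf{Word}(T)\wedge\mathsf{Let}_a(T+1)\wedge\mathsf{Val}(X,T+1)&\to\mathsf{Word}(T+1)\\
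\mathsf{Start}(T)&\to\mathsf{Conn}(T) & \mathsf{Conn}(T)\wedge\mathsf{Link}(T+1)&\to\mathsf{Conn}(T+1)\\
\mathsf{Switch}(T)&\to\mathsf{On}(T) & \mathsf{On}(T)&\to\mathsf{On}(T+1)\\
\mathsf{Start}(T)&\to\mathsf{One}(T+1) & \mathsf{Conn}(T)&\to\mathsf{Cut}(T+1)
\end{aligned}
$$

$$
\begin{aligned}
\mathsf{Now}(T)\wedge\mathsf{Word}(T)&\to\mathsf{Tail}(T)\\
\mathsf{Tail}(T)\wedge\mathsf{Link}(T+1)\wedge\mathsf{Let}_a(T+1)\wedge\mathsf{Val}(X,T+1)&\to\mathsf{Tail}(T+1)
\end{aligned}
$$

It also contains the compilation of $A$ with $(\mathsf{Init},\mathsf{Go})=(\mathsf{One},\mathsf{Word})$ and, on separate predicates, the compilation of $B$ with $(\mathsf{Init},\mathsf{Go})=(\mathsf{Cut},\mathsf{Link})$. Finally, it has four rules for the goal.

$$
\begin{aligned}
\mathsf{Tail}(T)\wedge[A](T)\wedge\mathsf{Conn}(T)&\to\mathsf{Goal}(T)&&\text{(G1)}\\
\mathsf{Tail}(T)\wedge[A](T)\wedge[B](T)&\to\mathsf{Goal}(T)&&\text{(G2)}\\
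\mathsf{On}(T)\wedge\mathsf{Tail}(T)&\to\mathsf{Goal}(T)&&\text{(G3)}\\
\mathsf{On}(T)\wedge\mathsf{Word}(T)\wedge[B](T)&\to\mathsf{Goal}(T)&&\text{(G4)}
\end{aligned}
$$

The query is forward-propagating and has arity $k$.

For a position $i$ of a data word, let $F_i=\{\mathsf{Let}_{a_i}(i),\mathsf{Val}(d_i,i),\mathsf{Link}(i)\}$. For a data word $v$ of length $m$, we take $\tau=m$ and

$$
E^v=\{\mathsf{Start}(0),\mathsf{Now}(m)\}\cup F_1\cup\dots\cup F_m,\qquad D^v=E^v\cup\{\mathsf{Switch}(0)\}.
$$

If $u$ has length $N$ and has $v$ as a prefix, we put $H^u=F_{m+1}\cup\dots\cup F_N$.

Consider $E^v\cup H^u$, with or without $\mathsf{Switch}(0)$. Lemma 1 gives two properties.

- **(A)** $[A](N)$ is derived iff $u\models A$. This remains true if links are deleted, as the rules for $A$ do not depend on $\mathsf{Link}$.
- **(B)** If exactly one link $\mathsf{Link}(p)$ is deleted, then $[B](N)$ is derived iff $u[p..]\models B$. Indeed, $\mathsf{Conn}$ then holds exactly at $0,\dots,p-1$, so $\mathsf{Cut}$ holds exactly at $1,\dots,p$.

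**Example 2.** Let $B={\downarrow}\mathbf Y(\langle\Sigma^+\rangle\,\mathbf S\,(\langle\Sigma\rangle\wedge\mathsf{same}))$, which says that the first value of a word reappears at its last position. Let $u$ have values $c,d,e,d$. Then $[B](4)$ survives the deletion of $\mathsf{Link}(2)$, but not the deletion of any other link. ◁

**Proposition 2.** The supported answers to $Q_{A,B}$ over $D^v$ with evidence $E^v$ are exactly the triples $\langle[T:=|u|],H^u,E^v\rangle$ such that $u$ has $v$ as a prefix, $u\models A$, and $u[p..]\not\models B$ for all $1\le p\le|u|$.

*Proof.* Suppose that $\langle[T:=N],H,E^v\rangle$ is supported, and take a derivation tree of $\mathsf{Goal}(N)$ from $E^v\cup H$. By (S2), it uses $\mathsf{Now}(m)$. The predicate $\mathsf{Now}$ is only used to derive $\mathsf{Tail}$, and $\mathsf{Tail}$ is only used in its own recursion and in (G1)–(G3). So the tree contains a chain $\mathsf{Tail}(m),\dots,\mathsf{Tail}(N)$.

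This chain shows that $H\supseteq H^u$ for some $u$ of length $N$ with prefix $v$. Rule (G3) gives $D^v\cup H^u\models\mathsf{Goal}(N)$, so $H=H^u$ by minimality of $H$. The set $E^v\cup H^u$ contains no $\mathsf{Switch}$ fact. Hence the derivation ends with (G1) or (G2), and $u\models A$ by (A).

Assume that $u[p..]\models B$, and delete $\mathsf{Link}(p)$. By (B), we still derive $[B](N)$.

- If $p\le m$, then $\mathsf{Tail}(N)$ and $[A](N)$ are still derived. So (G2) contradicts (S2).
- If $p>m$, then $D^v$ provides $\mathsf{On}(N)$, and $\mathsf{Word}(N)$ is still derived. So (G4) contradicts (S3).

Conversely, let $u$ have length $N$ and the stated properties. Rule (G1) gives (S1). To check (S2) and (S3), we delete one fact $f$ from $E^v\cup H^u$, and add $\mathsf{Switch}(0)$ if $f\in H^u$.

- If $f$ is $\mathsf{Start}(0)$, a $\mathsf{Let}$ fact or a $\mathsf{Val}$ fact, then both $\mathsf{Word}(N)$ and $\mathsf{Tail}(N)$ fail.
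- If $f=\mathsf{Now}(m)$, then both $\mathsf{Tail}(N)$ and $\mathsf{On}(N)$ fail.
- If $f=\mathsf{Link}(p)$, then $\mathsf{Conn}(N)$ fails, and so does $[B](N)$ by (B). Moreover, $\mathsf{On}(N)$ fails if $p\le m$, and $\mathsf{Tail}(N)$ fails if $p>m$.

In each case, none of (G1)–(G4) applies at time $N$. ∎

## 4 Lower bounds

We now choose $A$ and $B$ so that the words in Proposition 2 are computations of a Turing machine. The formulas cannot test that two values differ, and the history supplies no order on the domain. The suffix quantifier compensates for both: it forces the hypotheses to repeat one list of distinct values, which then index the bits of an address.

### 4.1 Encoding computations

Let $M$ be a deterministic machine with one tape, infinite to the right. A *cell symbol* is a tape symbol, possibly paired with a state. A *tile* is a triple of cell symbols, whose outer entries may instead be a border symbol $\#$.

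As usual, there is a function $f$ from tiles to cell symbols that gives the next content of a cell from its present content and that of its neighbours. On a row of $W$ cells, we let the head disappear if it crosses the border, and we let halting configurations repeat. Thus iterating $f$ on the initial row produces the accepting state iff $M$ accepts within $W$ cells.

A letter of $\Sigma$ consists of a tile and four Boolean components $\mathsf{beg}$, $\mathsf{end}$, $\mathsf{bit}$ and $\mathsf{carry}$. A *block* is a word in which $\mathsf{beg}$ is set exactly at the first letter and $\mathsf{end}$ exactly at the last. A letter is *terminal* if $\mathsf{end}=\mathsf{bit}=\mathsf{carry}=1$. A *row* is a word whose only terminal letter is its last.

Let $L_M$ be the regular language of words satisfying the following conditions.

- **(W1)** The word is a concatenation of blocks, and also a concatenation of rows.
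- **(W2)** All bits in the first block are $0$. In each block the first carry is $1$, and each later carry is the conjunction of the bit and the carry at the preceding position.
- **(W3)** The tiles in each row are the consecutive triples of a word $\#y\#$. We call $y$ the *content* of the row.
- **(W4)** The content of the first row is an initial configuration of $M$, padded with blanks. The content of the last row contains the accepting state.

We identify a set $S$ of letters with the formula $\langle\Sigma^*S\rangle$. We write $\mathsf{beg}$ and $\overline{\mathsf{beg}}$ for the letters with that component set and unset, and $\mathsf{bit}_b$ for those with bit $b$. We use these abbreviations:

| Name | Formula | Meaning at position $i$ |
|---|---|---|
| $\mathsf{first}$ | $\langle\Sigma\rangle$ | $i=1$ |
| $\mathsf{far}$ | $\langle\Sigma\Sigma\Sigma^+\rangle$ | $i\ge3$ |
| $\mathsf{lead}$ | $\langle\Sigma\,\overline{\mathsf{beg}}^{\,*}\rangle$ | $i$ is in the first block |
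| $\mathrm{Once}\,\chi$ | $\langle\Sigma^+\rangle\,\mathbf S\,\chi$ | $\chi$ at some $j\le i$ |
| $\mathrm{Hist}\,\varphi$ | $\varphi\,\mathbf S\,(\mathsf{first}\wedge\varphi)$ | $\varphi$ at all $j\le i$ |
| $\mathrm{Some}\,\chi$ | $\overline{\mathsf{beg}}\,\mathbf S\,\chi$ | $\chi$ at some $j\le i$ in this block |
| $\mathrm{All}\,\varphi$ | $\varphi\,\mathbf S\,(\mathsf{beg}\wedge\varphi)$ | $\varphi$ from the start of this block to $i$ |
| $\mathrm{Prev}\,\chi$ | $\mathrm{Some}(\mathsf{beg}\wedge\mathbf Y\,\mathrm{Some}\,\chi)$ | $\chi$ somewhere in the previous block |

On a suffix, all of these see only the positions of that suffix.

For a letter $a$, let $\mathsf{Pre}_a$ be the set of letters $a'$ that have the same $\mathsf{beg}$ and $\mathsf{end}$ as $a$ and satisfy $\mathsf{bit}(a)=\mathsf{bit}(a')\oplus\mathsf{carry}(a')$. Let $\mathsf{Bad}_a$ be the set of letters whose tile is not mapped by $f$ to the middle entry of the tile of $a$.

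Let $L'$ consist of the words that start with $\mathsf{beg}$ set, finish with $\mathsf{end}$ set, and have exactly one terminal letter before their last position. We define

$$
\begin{aligned}
A={}&\langle L_M\rangle\wedge\mathrm{Hist}\Big(\mathsf{lead}\vee\bigvee_{a\in\Sigma}\big(\{a\}\wedge{\downarrow}\mathrm{Prev}(\mathsf{Pre}_a\wedge\mathsf{same})\big)\Big)\\
B_1={}&\mathrm{Once}\,{\downarrow}\big(\overline{\mathsf{beg}}\wedge\mathbf Y\,\mathrm{Some}\,\mathsf{same}\big)\\
B_2={}&\mathrm{Once}\big(\overline{\mathsf{beg}}\wedge\mathbf Y{\downarrow}\mathrm{Prev}(\mathsf{first}\wedge\mathsf{same})\wedge{\downarrow}\mathrm{Prev}(\mathsf{far}\wedge\mathsf{same})\big)\\
B_3={}&\mathrm{Once}\Big(\langle L'\rangle\wedge\mathrm{All}\bigvee_{b\in\{0,1\}}\big(\mathsf{bit}_b\wedge{\downarrow}\mathrm{Once}(\mathsf{lead}\wedge\mathsf{bit}_b\wedge\mathsf{same})\big)\\
&\qquad\quad\wedge\mathrm{Some}\bigvee_{a\in\Sigma}\big(\{a\}\wedge{\downarrow}\mathrm{Once}(\mathsf{lead}\wedge\mathsf{Bad}_a\wedge\mathsf{same})\big)\Big)
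\end{aligned}
$$

and $B=B_1\vee B_2\vee B_3$. Call $u$ *valid* if $u\models A$ and no suffix of $u$ satisfies $B$.

**Lemma 3.** A data word is valid iff its letters form a word of $L_M$ and, for some $r\geq1$:

1. all blocks carry the same sequence of $r$ distinct values;
2. the bits of block number $j$, counting from $0$, spell $j\bmod2^r$, least significant bit first;
3. the content of each row after the first is obtained from that of the previous row by $f$.

In that case, every row has length $r2^r$.

*Proof.* Both sides require the letters to be in $L_M$, so assume this. We first spell out three of the formulas.

- $A$ says that each position outside the first block, with letter $a$, shares its value with a position of the previous block whose letter is in $\mathsf{Pre}_a$.
- Some suffix satisfies $B_1$ iff some block repeats a value.
- $u[p..]\models B_2$ iff the block after that of $p$ has adjacent positions $q-1,q$ such that $d_{q-1}=d_p$, and $d_q=d_j$ for some $j\ge p+2$ in the block of $p$.

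Suppose that $A$ holds and no suffix satisfies $B_1\vee B_2$. Take consecutive blocks with values $o_1,\dots,o_r$ and $o'_1,\dots,o'_s$. By $A$ and the failure of $B_1$, there is a unique map $g$ with $o'_i=o_{g(i)}$, and it is injective. The components $\mathsf{beg}$ and $\mathsf{end}$ give $g(1)=1$ and $g(s)=r$. The failure of $B_2$ gives $g(i+1)\le g(i)+1$.

By induction and injectivity, $g(i)=i$ for all $i$, so $s=r$. This is property 1. Now $A$ and (W2) say that each block increments the number in the previous one modulo $2^r$, starting from $0$. This is property 2. Conversely, properties 1 and 2 imply $A$, and they exclude $B_1$ and $B_2$ on every suffix by the descriptions above.

It remains to compare $B_3$ with property 3, assuming properties 1 and 2. A letter is terminal exactly when it ends a block whose bits are all $1$. So each row has $2^r$ blocks, one for each address.

On $u[p..]$, the formula $\langle L'\rangle$ holds at a position $q$ exactly when $p$ starts a block and $q$ ends a block of the next row. Positions of these two blocks have the same value iff they have the same offset. Hence the $\mathrm{All}$ conjunct says that the blocks have the same address. Given this, the $\mathrm{Some}$ conjunct says that some cell of the later block disagrees with $f$ applied to the tile one row earlier. Therefore some suffix satisfies $B_3$ iff property 3 fails. ∎

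Write $Q_{M,k}$ for the resulting query $Q_{A,B}$. For fixed $M$, it has $O(k)$ symbols.

Given an input $w$ of length $m\ge1$, with $m<|O|^k$, define a data word $v(w)$ of length $m$ as follows. Its values are distinct. Its tiles are the first $m$ triples of the initial row for $w$, padded with blanks. The components $\mathsf{beg}$ and $\mathsf{carry}$ are set at position $1$ only, and $\mathsf{end}$ and $\mathsf{bit}$ are never set.

**Proposition 4.** The set $E^{v(w)}$ is an evidence set for $Q_{M,k}$ over $D^{v(w)}$ iff $M$ accepts $w$ within $r2^r$ cells for some integer $r$ with $m<r\le|O|^k$. For every answer that it supports, the horizon and the number of hypotheses exceed the running time of $M$ on $w$.

*Proof.* By Proposition 2, the answers in question correspond to the valid words $u$ with prefix $v(w)$.

In such a word, $r>m$ because $v(w)$ contains no end of a block, and $r\le|O|^k$ because the values in a block are distinct. The $m$-th tile has a blank as its right entry, so the first row holds exactly the input $w$. By Lemma 3 and (W4), $M$ accepts $w$ within $r2^r$ cells.

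Conversely, given such an $r$, extend the values of $v(w)$ to $r$ distinct values. Writing out the computation as in Lemma 3 gives a valid word with prefix $v(w)$.

If $M$ takes $t$ steps, then $u$ has at least $t+1$ rows, each longer than $m$. So the horizon $|u|-m$ exceeds $t$, and so does $|H^u|=3(|u|-m)$. ∎

### 4.2 The main theorem

**Theorem 1 (Lower bounds).** For every $k\ge1$ there is a negation-free forward-propagating query $Q_k$ of arity $k$ with the following properties.

1. Over finite domains, Evidence is EXPSPACE-hard.
2. Over an infinite domain, Evidence is complete for the recursively enumerable sets. No computable function of the size of the history bounds the horizon of evidence sets.
3. For all sufficiently large $n$, there is a history with $O(n^k)$ facts, over a domain of $n$ objects, that has an evidence set with horizon at least $2^{2^{n^k}}$.

If the query is part of the input, Evidence is 2EXPSPACE-hard for negation-free forward-propagating queries over two objects.

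*Proof.* Let $Q_k=Q_{M,k}$, where $M$ behaves as follows.

- On input $0x$, it decides in space $O(2^{|x|})$ whether $x$ belongs to a fixed EXPSPACE-complete language. Such a language exists by padding.
- On input $1x$, it accepts iff $x$ belongs to the halting set.
- On an input consisting of $m$ copies of the symbol $2$, it runs a binary counter with $2^{m+1}$ bits through all its values, in space $O(2^m)$, and then accepts.

The sets $D^{v(w)}$ and $E^{v(w)}$ are computable from $w$ in logarithmic space. We apply Proposition 4 in each case.

For item 1, take $w=0x$ and a domain with $|w|+1$ objects. The choice $r=|w|+1$ provides enough space for all but finitely many $x$.

For item 2, take $w=1x$. Now $r$ is unbounded, so $E^{v(w)}$ is an evidence set iff $M$ accepts $w$. A computable bound on the horizon would bound the length of accepting computations, and thereby decide the halting problem. The problem is recursively enumerable because (S1)–(S3) are decidable for given $\theta$ and $H$.

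For item 3, take the third kind of input with $m=n^k-1$. For large $n$, the choice $r=n^k$ provides enough space, and the running time is at least $2^{2^{n^k}}$.

For the last claim, let $M'$ decide a 2EXPSPACE-complete language in space $O(2^{2^{|w|}})$. Use $Q_{M',k}$ with $k=|w|+1$ and two objects, so that $r=2^k$ is available. ∎

By the space hierarchy theorem, item 1 puts Evidence for $Q_1$ outside PSPACE unconditionally. So no online algorithm can maintain a representation from which evidence sets are recognized, using space polynomial in the history and the domain. This holds whatever pre-processing is applied to the query. Over an infinite domain, no algorithm can list exactly the finitely many evidence sets of a history and then stop.

## 5 Upper bounds

### 5.1 Evidence over finite domains

Theorem 1 cannot be strengthened by allowing rules that propagate towards the past.

**Theorem 2 (Upper bounds).** Let $Q$ be a fixed connected negation-free query of arity at most $k$, where $k\geq1$. Over finite domains, Evidence is in EXPSPACE, and with $n$ objects every evidence set has horizon $2^{2^{O(n^k)}}$. If $Q$ is part of the input, the problem is in 2EXPSPACE.

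*Proof.* Let $\ell\ge1$ exceed the absolute value of every number in $Q$. Let $G$ be the set of ground atoms with their timestamps removed, and put $s=\ell|G|$. We view an interpretation as an infinite sequence of subsets of $G$.

A rule instance with largest timestamp $i$ only mentions timestamps below $\ell$ and in $(i-2\ell,i]$. So the models of $\Pi$ are the sequences on which a deterministic automaton $\mathcal M$ never blocks. This automaton remembers the first $\ell$ slices, the last $2\ell$ slices and $\min(i,3\ell)$, and it blocks when an instance is violated. It has $2^{O(s)}$ states. Call a state *live* if an infinite run starts from it.

We describe a nondeterministic procedure that moves forward in time. It guesses $H$ slice by slice, and at one time point it guesses an instance $\alpha$ of $P$ with that timestamp. Call a slice at time $i$ *admissible* for a set $F$ if it contains $F|_i$ and does not contain $\alpha$. Then $F\not\models\alpha$ iff $\mathcal M$ has an infinite run on slices admissible for $F$.

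The procedure maintains three sets of states. The sets $R_D$ and $R_E$ contain all states reachable by slices admissible for $D_\tau\cup H$ and for $E\cup H$, respectively. The set $Z$ holds the current states of the countermodels required by (S2) and (S3).

At time $\tau$, the procedure forms $Z$ by choosing, for each $e\in E$, one state reachable by slices admissible for $E\setminus\{e\}$. At each time $i>\tau$, it guesses $H|_i$ and does the following.

1. It replaces each state in $Z$ by a successor under a slice admissible for $H$.
2. For each $h\in H|_i$, it adds to $Z$ a successor of some state in $R_D$, under a slice admissible for $H\setminus\{h\}$.
3. It updates $R_D$ and $R_E$.

It rejects if a required choice is impossible. It may accept at any time $i\ge\tau$ by which $\alpha$ has been guessed, provided that no state in $R_E$ is live and all states in $Z$ are live.

If it accepts, the condition on $R_E$ gives (S1). Following the successors chosen in $Z$ gives a countermodel for each deleted fact, and hence (S2) and (S3).

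Conversely, given a supported answer, the procedure can keep the following invariant: every state in $Z$ has an infinite continuation admissible for the rest of $H$. It does not matter if two countermodels reach the same state, since their remaining obligations are identical. So the procedure accepts.

After time $\tau$, a configuration consists of $R_D$, $R_E$, $Z$, $\min(i,3\ell)$, and one bit recording whether $\alpha$ has been guessed. There are $2^{2^{O(s)}}$ configurations, and a shortest accepting run repeats none. This bounds the horizon.

The procedure, including the computation of live states, needs space $2^{O(s)}$ times a polynomial in the input size. For fixed $Q$ we have $s=O(n^k)$, and in general $s$ is at most exponential in the input size. Savitch's theorem concludes the proof. ∎

### 5.2 Support

For unary forward-propagating queries, the difficulty disappears if we do not ask which facts form the evidence.

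**Theorem 3 (Support).** For every negation-free unary forward-propagating query there is a constant $c$ with the following property. Over any domain, a history that has a supported answer has one with horizon at most $c$ and at most $c$ hypotheses. Consequently, Support is decidable in polynomial time for each such query.

*Proof.* Call $(\alpha,H)$ a *witness* if $\alpha$ is a ground instance of $P$, $H$ is a finite set of future EDB facts, $D_\tau\cup H\models\alpha$ and $H\not\models\alpha$. Every supported answer gives a witness. Conversely, minimizing $H$ and then the evidence turns a witness into a supported answer.

If $\alpha$ has timestamp at most $\tau$, we can take $H=\emptyset$. So consider witnesses whose $\alpha$ is later than $\tau$, and call them *future witnesses*. We may assume that $O$ is finite, by restricting it to the objects in $Q$, $D_\tau$ and the witness.

Let $\ell\geq1$ exceed twice the absolute value of every number in $Q$. The *window* consists of the facts in the least model of $\Pi\cup D_\tau$ with timestamps in $(\tau-\ell,\tau]$. Together with $H$, it determines all facts derived after $\tau$.

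The *type* of an object $o$ is the set of pairs $(p,j)$ such that $p(o,\tau-j)$ is in the window. We associate two things with $(O,D_\tau)$:

- a *global part*, consisting of $\min(\tau,\ell)$, the window facts of arity $0$ with times relative to $\tau$, and the types of the objects in $Q$;
- a vector that counts the remaining objects of each type.

Suppose that $(O',D'_{\tau'})$ has the same global part and a componentwise larger or equal vector. Then there is a type-preserving injection $O\to O'$ that fixes the objects in $Q$. Apply it to a future witness $(\alpha,H)$, and shift time by $\tau'-\tau$, obtaining $(\alpha',H')$.

A derivation of $\alpha$ from the window and $H$ maps to a derivation of $\alpha'$ from the other window and $H'$. A derivation of $\alpha'$ from $H'$ alone would involve only times after $\tau'$ and objects in $H'$ and $Q$, so it would map back to one of $\alpha$ from $H$. Thus $(\alpha',H')$ is a witness with the same size and horizon.

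There are finitely many global parts. For each of them, by Dickson's lemma, the vectors of instances having a future witness have finitely many minimal elements. Fix an instance and a witness for each such element, and let $c$ bound their sizes and horizons. Every instance with a future witness inherits one of these witnesses.

Finally, up to renaming of unused objects there are polynomially many candidate witnesses within these bounds. Each is checked in polynomial time. ∎

### 5.3 Dropping minimality of the hypotheses

Call a non-empty $E\subseteq D_\tau$ *weak evidence* if (S1) and (S2) hold for some $\theta$ and some finite set $H$ of future facts. In Example 1, $\{\mathsf{Hot}(\mathsf p,0)\}$ is weak evidence in both histories.

**Proposition 5.** For a fixed negation-free forward-propagating query over finite domains, weak evidence can be recognized in PSPACE.

*Proof.* Answers with timestamp at most $\tau$ can be checked directly. For the others, guess $H$ slice by slice. Maintain a window of constant length for the least model of $\Pi\cup E\cup H$, and one for that of $\Pi\cup(E\setminus\{e\})\cup H$ for each $e\in E$. Accept when an instance of $P$ holds in the first model and in none of the others. With $n$ objects and arity $k$, this takes $O(|E|n^k)$ bits. ∎

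This proof also lets us rule out small automata as a replacement for the schemata of [6], even when no evidence is reported.

**Corollary 6.** Consider $Q_1$ and the history with $n$ objects constructed for Theorem 1(3). Suppose that a nondeterministic finite automaton accepts exactly the words $H|_{\tau+1}\cdots H|_N$ such that $N\geq\tau$ and $\langle[T:=N],H\rangle$ is a hypothetical answer. Then it has at least $2^{2^n-O(n^2)}$ states.

*Proof.* Let $E$ be the evidence set from Theorem 1(3), so that $|E|=O(n)$. The windows in the previous proof form a deterministic automaton with $2^{O(n^2)}$ states that checks (S1) and (S2). Its product with the given automaton accepts exactly the answers with evidence $E$. This language is non-empty and has no word shorter than $2^{2^n}$, so the product has at least that many states. ∎

## 6 Programs with negation

The query $Q_1$ is recursive through time, so it lies outside the classes for which [6, §5.2] proves termination of pre-processing. With negation, however, pre-processing stops at negated literals and treats them as separate queries [6, §6.3]. This lets us bring the lower bound within its reach.

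A program is *$T$-stratified* if it is stratified once each predicate $p$ is split into predicates $p_t$, one for each time point. As in the running example of [6, §6], we allow unsafe negation, with object variables ranging over the finite domain.

In this setting, hypotheses and evidence are sets of EDB literals, which we take to be consistent. The answer must hold in every stream compatible with them [6, §6.2].

**Proposition 7.** There is a fixed unary query, with a $T$-stratified program using unsafe negation, on which pre-processing terminates and for which Evidence over finite domains is EXPSPACE-hard.

*Proof.* Start from $Q_1$. In each rule with head at time $T+1$, replace every IDB body atom $p(X,T)$ by $\neg\bar p(X,T)$, where $\bar p$ is fresh. Add the rule $\neg p(X,T)\to\bar p(X,T)$. Here $X$ is omitted for predicates of arity $0$.

Place the EDB predicates in stratum $0$, each original IDB predicate $p_t$ in stratum $2t$, and $\bar p_t$ in stratum $2t+1$. This is a $T$-stratification. By induction on time, the stratified model agrees with the least model of the original program on the original predicates, for every stream.

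The remaining positive dependencies between IDB predicates are acyclic. They lead from $\mathsf{Goal}$, through subformulas and automaton states, to the auxiliary predicates of §3.2, among which only $\mathsf{Tail}$ depends positively on another. So each unfolding is finite, and only finitely many auxiliary queries arise.

The new query is monotone in the stream. It therefore holds in all compatible streams iff it holds in the smallest one. Minimal hypotheses and minimal evidence thus contain no negative literals, and the supported answers are those of $Q_1$. Theorem 1(1) applies. ∎

The online algorithm of [6, §6.4] reports generalized answers, which may mention negated IDB atoms. Proposition 7 shows that going from these to the declaratively defined evidence sets cannot be done in space polynomial in the history and the domain.

## 7 Related work and discussion

**Hypothetical answers.** We know of no earlier lower bound for the evidence sets of [6]. Our bounds concern Definition 1, and they do not exclude fast algorithms that also report spurious sets.

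The algorithm of [6] can itself report such sets. In the example following the soundness theorem in [6, §5.4], it keeps a triple with evidence $\{p(a,0)\}$, although the only evidence set is $\{p(a,0),p(b,1)\}$. So that theorem, read literally, needs an additional filtering step. None of our proofs relies on it.

**Stream reasoning.** Evaluating Temporal Datalog queries is PSPACE-complete in data complexity [5]. Ronca et al. show the same for deciding whether a time point is definitive [11]. They also prove forgetting, delay and window size undecidable, by reduction from containment of non-temporal Datalog.

For forward-propagating queries over a fixed domain, window validity and containment are EXPSPACE-complete when the query is part of the input [12]. Evidence is one exponential harder in that setting, and it is undecidable already for one unary query. The windows used in Theorem 3 and Proposition 5 follow the automata of [12].

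**Minimal explanations.** Asking whether something occurs in a minimal explanation is the relevance problem of abduction [8]. For Datalog with a given finite set of hypotheses, it is NP-complete in data complexity [1]. Recent work studies minimal supports within a given database [2, 13] and explanations within a given finite trace [9]. In our problem the candidate facts are not given in advance, and the lower bounds exploit this.

**Temporal logic.** The closest use of minimality that we know is in temporal equilibrium logic, where satisfiability is EXPSPACE-complete [3, 4]. Those results concern formulas given as input and interpreted over infinite traces, whereas our query is fixed and positive and its sets of hypotheses are finite.

Evaluating past formulas on all suffixes, in order to compare exponentially many addresses, is the idea behind the logic with forgettable past of Laroussinie, Markey and Schnoebelen [10]. The operator $\downarrow$ is the freeze quantifier studied by Demri and Lazić [7]. Our contribution is to obtain the suffix quantifier from Definition 1 with positive rules, and to build the addresses from unary predicates.

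## 8 Conclusions and future work

For negation-free unary forward-propagating queries, it is easy to tell whether the stream supports some future answer. Identifying the evidence can be EXPSPACE-complete over finite domains, and undecidable over an infinite one. An efficient extension of [6] to all such queries must therefore weaken the notion of evidence or report spurious sets. For forward-propagating queries over finite domains, dropping minimality of the hypotheses brings the problem down to PSPACE.

Our construction uses rules with several IDB atoms in their bodies, and its query has no window size. We have not determined the complexity of Evidence for linear programs, or for queries with both a delay and a window size.
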